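# Second Order Asymptotics and Noise Fluctuations of the Low Rank Approximations and Ritz Values in LSQR for Model Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ steps, LSQR replaces an $m\times n$ matrix $A$ by a rank $k$ matrix with error $\gamma_k\ge\sigma_{k+1}$. We study $\gamma_k$ in exact arithmetic, under the standard discrete Picard model with Gaussian white noise. For singular values $\sigma_j=\zeta j^{-\alpha}$, $\alpha>\frac12$, and $k\to\infty$ with $n\ge k^{1+1/\alpha}$, we write $\gamma_k/\sigma_{k+1}=c^\alpha\big(1+\frac12(\alpha/k)^{2/3}Y_k\big)$ with an explicit $c$ and find all limit laws of $Y_k$. If the squared signal-to-noise ratio at index $k/c$ is at least $(\frac13+\varepsilon)\ln k$, then $Y_k$ tends to the first zero of the Airy function. If it is at most $\frac13\ln k$, the limit is a nondegenerate random variable built from a $\frac12$-stable random measure. The same laws describe the number of Ritz values in natural order. For these singular values we also give nonasymptotic bounds for every right-hand side with nonzero Fourier coefficients. For $\sigma_j=\zeta\rho^{-j}$ we prove a tail bound for $\gamma_k/\sigma_{k+1}$ that is sharp up to a constant where the noise dominates.

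## 1. Introduction

We study the linear discrete ill-posed problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad b=b_{true}+e,\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm and $e$ is Gaussian white noise with covariance $\eta^2I$, $\eta\ge0$. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$, with $\sigma_1>\dots>\sigma_n>0$. As in [7, 11], the discrete Picard condition is modeled by
$$|u_j^Tb_{true}|=\sigma_j^{1+\beta},\qquad\beta>0.\tag{1.2}$$
The transition point $k_0$ is the index at which $\sigma_{k_0}^{1+\beta}\approx\eta$. The severely ill-posed model has $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$. The moderately and mildly ill-posed models have
$$\sigma_j=\zeta j^{-\alpha},\qquad\alpha>\tfrac12.\tag{1.3}$$

At step $k$, LSQR [17] replaces $A$ by the rank $k$ matrix $P_{k+1}B_kQ_k^T$ from Lanczos bidiagonalization. Its error is $\gamma_k=\|A-P_{k+1}B_kQ_k^T\|$, and the singular values $\theta_1^{(k)}>\dots>\theta_k^{(k)}$ of $B_k$ are the Ritz values. For $k<n$ one always has $\theta_i^{(k)}<\sigma_i$. We say that $\theta_i^{(k)}$ is *in natural order* if also $\theta_i^{(k)}>\sigma_{i+1}$, and we denote the number of such $i$ by $\nu_k$.

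Building on [9, 10], Jia [11, Theorem 3.2] obtained
$$\sigma_{k+1}\le\gamma_k\le\sqrt{1+\eta_k^2}\,\sigma_{k+1}\tag{1.4}$$
with estimates for $\eta_k$, and deduced sufficient conditions for $\nu_k=k$. He extended these results to multiple singular values in [12]. Under (1.2)–(1.3) the estimate for $\eta_k$ grows at least linearly in $k$, even without noise. Its derivation also replaces the first $k_0$ Fourier coefficients of $b$ by their noise-free values, so it does not describe the random effect of $e$.

A second line of work uses logarithmic potential theory. Starting from Rakhmanov's constrained equilibrium problem [18], Kuijlaars [14] and Beckermann and Kuijlaars [3] determined to leading order which eigenvalues the Lanczos method finds; see also [2]. The leading constant and the exponential rates below are what this theory suggests for (1.3). Hanke [6] studied superlinear convergence of the extreme Ritz value for elliptic operators. Airy asymptotics for discrete orthogonal polynomials with analytic weights are due to Baik, Kriecherbauer, McLaughlin and Miller [1], but the weights produced by white noise are not of that kind. For random starting vectors, Garza-Vargas and Kulkarni [5] proved concentration during the first $O(\ln n)$ steps. We know of no earlier limit law for $\gamma_k$ or $\nu_k$.

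Our main result replaces (1.4), for the model (1.3), by an asymptotic equality that includes the second order term and its distribution. Put
$$c=\Big(\frac2\pi\int_0^1\arccos(u^\alpha)\,du\Big)^{-1}=\sqrt\pi\,\frac{\Gamma(1+\frac1{2\alpha})}{\Gamma(\frac12+\frac1{2\alpha})}\in(1,2),\qquad \ell=\frac{k^{1/3}}{2c\,\alpha^{1/3}}.\tag{1.5}$$
The noise enters through the signal-to-noise ratio $\mu$ at index $k/c$:
$$\mu=\frac{(\zeta c^\alpha k^{-\alpha})^{1+\beta}}{\eta},\qquad \kappa_k=\frac1{1+\ell(1+\mu^2)e^{-\mu^2}},\tag{1.6}$$
with $\kappa_k=1$ if $\eta=0$. If $k\to\infty$, $n\ge k^{1+1/\alpha}$ and $\kappa_k\to\kappa$, we prove that
$$\frac{\gamma_k}{\sigma_{k+1}}=c^\alpha\Big(1+\frac12\Big(\frac\alpha k\Big)^{2/3}Y_k\Big),\qquad Y_k\Rightarrow X_\kappa.\tag{1.7}$$
Here $X_1=-2.338\ldots$ is the first zero of the Airy function, while $X_\kappa$ is random and unbounded above for $\kappa<1$. If $n\ge(k+1)^{1+1/\alpha}$, then also $(k/c-\nu_k)/\ell\Rightarrow X_\kappa$.

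The proofs work in the orthogonal complement of the Krylov subspace, which is a form of the duality in [4, 1]. The mixture of arcsine laws in Section 2 comes from [15, 3], and the use of normal families at a soft edge follows Levin and Lubinsky [16].

Section 2 estimates vectors in the Krylov subspace and in its complement. Section 3 gives nonasymptotic bounds for $\gamma_k$, and Section 4 proves (1.7). Section 5 treats the Ritz values, and Section 6 concludes.

Throughout, arithmetic is exact, $\Rightarrow$ is convergence in distribution, and complex powers take their principal values. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and $\beta$, or on $\rho$. We write $f\asymp g$ if $g/C\le f\le Cg$.

## 2. The LSQR algorithm and estimates for the Krylov subspace and its complement

Assume that $u_j^Tb\ne0$ for $j=1,\dots,n$, which holds almost surely under (1.2). Lanczos bidiagonalization then runs for $n$ steps and gives $AQ_k=P_{k+1}B_k$. The columns of $Q_k$ are an orthonormal basis of the Krylov subspace $\mathcal K_k$ generated by $A^TA$ and $A^Tb$. Put
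$$\lambda_j=\sigma_j^2,\qquad d_j=\sigma_ju_j^Tb/\|A^Tb\|.$$
In the basis $v_1,\dots,v_n$, the space $\mathcal K_k$ consists of the vectors $(d_jp(\lambda_j))_{j=1}^n$ with $\deg p<k$. Since $\gamma_k=\|A(I-Q_kQ_k^T)\|$,
$$\gamma_k^2=\max_{0\ne y\perp\mathcal K_k}\frac{\sum_j\lambda_jy_j^2}{\sum_jy_j^2}.\tag{2.1}$$

In the rest of this section (1.3) holds and $k\ge2$. Scaling $A$ with $b$ fixed changes neither the $d_j$ nor the ratios we study. We therefore normalize $\lambda_j=j^{-2\alpha}$, and use this formula also for $j>n$. Define
$$L_k=\max\big\{\ln(1/|d_j|):\ j\le\min(n,\lceil k^{1+1/\alpha}\rceil)\big\}.$$

Let $r(t)=(c/t)^{2\alpha}$ and $r=r(k)$. Let $\omega_t$ be the arcsine law on $[0,r(t)]$, so that $\omega_t((x,\infty))=\frac2\pi\arccos\sqrt{x/r(t)}$ on that interval. Put $\Omega_k=\int_0^k\omega_t\,dt$. The substitution $t=csu$ and (1.5) give
$$\Omega_\infty((s^{-2\alpha},\infty))=s\quad(s>0),\qquad\text{and}\qquad\Omega_k=\Omega_\infty\ \text{ on }[r,\infty).\tag{2.2}$$
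By the classical formula for the potential of an arcsine law,
$$\int\ln|z-x|\,d\Omega_k(x)=U+G(z),\qquad G(z)=2\int_0^k\ln\Big|\sqrt{z/r(t)}+\sqrt{z/r(t)-1}\Big|\,dt,$$
where $U=\int_0^k\ln(r(t)/4)\,dt$. The function $G$ is nonnegative, vanishes on $[0,r]$ and increases on $[r,\infty)$. Near $r$ we use the coordinate $\xi$ given by
$$z(\xi)=(k/c-\ell\xi)^{-2\alpha}.$$
Then $\lambda_j=z(\xi_j)$ at the equally spaced points $\xi_j=(k/c-j)/\ell$.

**Lemma 2.1.** *We have*
$$G(s^{-2\alpha})=2\int_{cs}^k\operatorname{arccosh}\big((t/cs)^\alpha\big)\,dt\qquad(0<s\le k/c),\tag{2.3}$$
$$G(re^u)\ge C^{-1}k\min(u,u^{3/2})\qquad(u\ge0),\tag{2.4}$$
*and, for complex $\xi$ with $|\xi|\le k^{2/3}/C$,*
$$G(z(\xi))=\pi\ell\,|\operatorname{Im}\xi|+\tfrac23\operatorname{Re}\xi^{3/2}+O(|\xi|^{5/2}k^{-2/3}).\tag{2.5}$$

*Proof.* At $z=s^{-2\alpha}$ only $t>cs$ contributes to $G$, which gives (2.3). If $s^{-2\alpha}=re^u$ and $t\ge ke^{-u/(4\alpha)}$, the integrand in (2.3) is at least $\operatorname{arccosh}e^{u/4}\ge\max(u/4,\sqrt{u/2})$. This gives (2.4).

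Let $\mathcal G$ be defined like $G$, but without the absolute value. It is analytic in the upper half-plane and continuous up to $(0,\infty)$. By (2.2), its boundary value at $s^{-2\alpha}\ge r$ is $\mathrm i\pi s+G(s^{-2\alpha})$. Write $s=k/c-\ell\xi=(k/c)(1-\epsilon)$, so that $\epsilon=\xi/(2\alpha^{1/3}k^{2/3})$. By (2.3),
$$G(s^{-2\alpha})=2k(1-\epsilon)\int_1^{1/(1-\epsilon)}\operatorname{arccosh}(u^\alpha)\,du=k\epsilon^{3/2}f(\epsilon),$$
where $f$ is analytic near $0$ and $f(0)=\frac43\sqrt{2\alpha}$. Note that $k\epsilon^{3/2}f(0)=\frac23\xi^{3/2}$. The identity
$$\mathcal G(z(\xi))=\mathrm i\pi(k/c-\ell\xi)+k\epsilon^{3/2}f(\epsilon)$$
extends from $\xi>0$ to the upper half-disc. Taking real parts and using $G(\bar z)=G(z)$ proves (2.5). ∎

We next discretize $\Omega_k$, using the $\lambda_j$ as nodes.

**Lemma 2.2.** *There is a set $S$ of $k$ positive integers that contains every $j\le k/c$, satisfies $\max S\le\lfloor k^{1+1/\alpha}/c\rfloor+1$, and has the following property. Let $\Pi(z)=e^{-U}\prod_{j\in S}(z-\lambda_j)$ and $\operatorname{dist}(z)=\inf_{j\ge1}|z-\lambda_j|$. Then, for $|z|\le2$ and $j\in S$,*
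$$k^{-C}e^{G(z)}\operatorname{dist}(z)\le|\Pi(z)|\le k^Ce^{G(z)},\qquad\Big|\frac{\Pi(z)}{z-\lambda_j}\Big|\le k^Ce^{G(z)},$$
$$k^{-C}e^{G(\lambda_j)}\le|\Pi'(\lambda_j)|\le k^Ce^{G(\lambda_j)}.$$

*Proof.* Let $F(s)=\Omega_k((s^{-2\alpha},\infty))$ and $F(0)=0$. By (2.2), $F$ is nondecreasing and 1-Lipschitz, and $F(s)=s$ for $s\le k/c$. Since $\omega_t([0,x])\le\sqrt{x/r}$ for $t\le k$,
$$0<k-F(s)\le k\,(k/cs)^\alpha<1\qquad\text{for }s>k^{1+1/\alpha}/c.$$
Hence $S=\{j:\lceil F(j)\rceil>\lceil F(j-1)\rceil\}$ has the stated size and range. The discrepancy
$$D(x)=\#\{j\in S:\lambda_j>x\}-\Omega_k((x,\infty))$$
satisfies $|D(x)|\le\min(1,x^{-1/(2\alpha)})$.

Choose $\Delta=k^{-C}\le r/k^2$ smaller than half of every gap between the $\lambda_j$ with $j\in S$. Put $f(x)=\ln\max(|z-x|,\Delta)$. Its variation on $[0,4]$ is $O(\ln k)$, and $|f'(x)|\le2/x$ for $x\ge4$. Therefore
$$\sum_{j\in S}f(\lambda_j)-\int f\,d\Omega_k=\int_0^\infty f'(x)D(x)\,dx=O(\ln k).$$
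Every interval $I$ has $\Omega_k(I)\le Ck\sqrt{|I|/r}$, so
$$0\le\int\big(f(x)-\ln|z-x|\big)\,d\Omega_k(x)=\int_0^\Delta\Omega_k(\{x:|z-x|<t\})\,\frac{dt}t\le C.$$
Thus $e^{-U}\prod_{j\in S}\max(|z-\lambda_j|,\Delta)$ lies between $k^{-C}e^{G(z)}$ and $k^Ce^{G(z)}$. At most one factor of this product differs from $|z-\lambda_j|$, and all the estimates follow. ∎

**Lemma 2.3.** *Let $2\le k\le n-1$ and $|z|\le2$. If $y\perp\mathcal K_k$, then*
$$|y_i|\le k^Ce^{L_k-G(\lambda_i)}\|y\|\quad(i\le k/c),\qquad\Big|\sum_j\frac{y_jd_j}{z-\lambda_j}\Big|\le\frac{k^Ce^{-G(z)}}{\operatorname{dist}(z)^2}\|y\|.\tag{2.6}$$
*If $n\ge k^{1+1/\alpha}$ and $\deg p<k$, then*
$$|p(z)|\le k^Ce^{L_k+G(z)}\,\|(d_jp(\lambda_j))_j\|.\tag{2.7}$$

*Proof.* The quotient $(\Pi(z)-\Pi(x))/(z-x)$ has degree $k-1$ in $x$. Hence $y\perp\mathcal K_k$ implies
$$\Pi(z)\sum_j\frac{y_jd_j}{z-\lambda_j}=\sum_{j\notin S}\frac{y_jd_j\Pi(\lambda_j)}{z-\lambda_j}.$$
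For $j\notin S$ we have $\lambda_j<r$, so $|\Pi(\lambda_j)|\le k^C$. Also $\sum_j|y_jd_j|\le\|y\|$. This proves the second bound in (2.6), and letting $z\to\lambda_i$ proves the first.

If $n\ge k^{1+1/\alpha}$, then $S\subset\{1,\dots,n\}$ and $|d_j|\ge e^{-L_k}$ on $S$. Lagrange interpolation at the nodes $\lambda_j$, $j\in S$, together with Lemma 2.2 and $G\ge0$, gives (2.7). ∎

## 3. The rank $k$ approximation $P_{k+1}B_kQ_k^T$ to $A$

We begin with bounds for finite $k$. Under (1.2), put $w_j=\max(\sigma_j^{1+\beta},\eta)$. Then
$$\mathbb E(u_j^Tb)^2\le2w_j^2,\qquad\mathbb P(|u_j^Tb|\le\epsilon w_j)\le2\epsilon\quad(\epsilon>0).\tag{3.1}$$
The second bound is trivial if $\eta=0$ or $\epsilon\ge\frac12$. Otherwise it holds because the density of $u_j^Tb$ is at most $1/w_j$ on $[-w_j/2,w_j/2]$.

**Theorem 3.1.** *Assume (1.3), and let $b$ be any vector with $u_j^Tb\ne0$ for $j\le n$. For $2\le k\le n-1$ put $\epsilon_k=(L_k+\ln k)/k$. Then, with $C$ depending only on $\alpha$,*
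$$\gamma_k\le c^\alpha\sigma_{k+1}\exp\big(C(\epsilon_k^{2/3}+\epsilon_k)\big),\tag{3.2}$$
$$\gamma_k\ge c^\alpha\sigma_{k+1}\exp\big(-C\epsilon_k^{2/3}\big)\qquad\text{if }n\ge k^{1+1/\alpha}.\tag{3.3}$$
*If $b$ follows (1.1)–(1.2) with any $\eta\ge0$, and $0<\delta<1$, then with probability at least $1-\delta$,*
$$L_k\le C\ln(k/\delta)\qquad\text{for all }k\ge2,\tag{3.4}$$
*where $C$ depends only on $\alpha$ and $\beta$.*

*Proof.* By (2.1) and (2.6), for every $u\ge0$,
$$\gamma_k^2\le re^u+k^Ce^{2L_k-2G(re^u)}.$$
Take $u=C_1(\epsilon_k^{2/3}+\epsilon_k)$. By (2.4), the last term is at most $r/k$ if $C_1$ is large enough. Since $\sqrt r=c^\alpha\sigma_{k+1}(1+1/k)^\alpha$, this proves (3.2).

For (3.3) we may assume that $\epsilon_k$ is smaller than any given constant, because $\gamma_k\ge\sigma_{k+1}$. Put $\epsilon=C_1\epsilon_k^{2/3}$, $s=\lceil\epsilon k\rceil$ and $\tilde k=k+s+1$. Let $\tilde S,\tilde\Pi,\tilde G,\tilde r$ be the objects of Section 2 for $\tilde k$. Since $c>1$ and $\epsilon$ is small, $\max\tilde S\le\lceil k^{1+1/\alpha}\rceil\le n$.

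Let $x=(1-\epsilon)\tilde r$, and let $T_s$ be the Chebyshev polynomial of degree $s$. Define
$$y_j=\frac{T_s(2\lambda_j/x-1)}{d_j\tilde\Pi'(\lambda_j)}\quad(j\in\tilde S),\qquad y_j=0\quad(j\notin\tilde S).$$
A divided difference on $\tilde k$ nodes annihilates polynomials of degree at most $\tilde k-2=k+s-1$, so $y\perp\mathcal K_k$. If $\lambda_j\le x$, then $|y_j|\le k^Ce^{L_k}$. For $i=\lfloor\tilde k/c\rfloor$ we have $\lambda_i\ge\tilde r$, and $\tilde G(\lambda_i)\le C$ by (2.3). Hence $|y_i|\ge k^{-C}e^{2s\sqrt\epsilon}$, and
$$\sum_j(\lambda_j-x)y_j^2\ge\tilde r\big(\epsilon k^{-C}e^{4s\sqrt\epsilon}-k^Ce^{2L_k}\big).$$
This is positive for large $C_1$, since $s\sqrt\epsilon\ge C_1^{3/2}(L_k+\ln k)$. Thus $\gamma_k^2>x\ge r(1-C\epsilon)$, which proves (3.3).

By (3.1), a union bound and Markov's inequality, with probability at least $1-\delta$ we have
$$|u_j^Tb|\ge\frac{\delta w_j}{8j^2}\quad\text{for all }j,\qquad\|A^Tb\|^2\le\frac{C\sigma_1^2w_1^2}\delta.$$
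The second bound uses $\alpha>\frac12$. As $w_j\ge w_1j^{-\alpha(1+\beta)}$, (3.4) follows. ∎

**Remark 3.1.** With probability at least $1-\delta$, the factor $\sqrt{1+\eta_k^2}$ in (1.4) can thus be replaced by $c^\alpha+C(\ln(k/\delta)/k)^{2/3}$. This holds simultaneously for all $2\le k\le n-1$ with $k\ge\ln(k/\delta)$, at every noise level.

For severely ill-posed problems the effect of the noise does not fade as $k$ grows.

**Theorem 3.2.** *Assume (1.1)–(1.2) and $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$. For integers $1\le s<k\le n-1$ and every $\eta\ge0$,*
$$\mathbb P(\gamma_k\ge\rho^s\sigma_{k+1})\le C\rho^{-s(s+2)}.$$
*If $\sigma_{k-s}^{1+\beta}\le\eta$, this probability is also at least $C^{-1}\rho^{-s(s+2)}$. The constant depends only on $\rho$.*

*Proof.* Let $l_1,\dots,l_k$ be the Lagrange polynomials for $\lambda_1,\dots,\lambda_k$. Then $y\perp\mathcal K_k$ if and only if
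$$d_iy_i=-\sum_{j>k}l_i(\lambda_j)d_jy_j,\qquad i=1,\dots,k.$$
Since $\prod_{j\ge1}(1-\rho^{-2j})>0$, the product formula for $l_i$ gives $|l_{k-q}(x)|\asymp\rho^{-q(q+1)}$ for $0\le x\le\lambda_{k+1}$.

Normalize a maximizer of (2.1) by $\sum_{j>k}y_j^2=1$. Then $|y_{k-q}|\le CZ_q$, where
$$Z_q=\frac{\rho^{-q(q+1)}D}{\sigma_{k-q}|u_{k-q}^Tb|},\qquad D^2=\sum_{j>k}\sigma_j^2(u_j^Tb)^2.$$
Here $D$ is independent of the denominator and $\mathbb ED\le C\sigma_kw_k$. By (3.1), $\mathbb P(Z_q\ge t)\le C\rho^{-q(q+2)}/t$.

If $\gamma_k\ge\sigma_{k+1-s}$, then $\sum_j(\lambda_j-\lambda_{k+1-s})y_j^2\ge0$, which forces $\sum_{q\ge s}\rho^{2(q-s)}Z_q^2\ge1/C$. Hence $Z_q\ge\rho^{-2(q-s)}/C$ for some $q\ge s$. This has probability at most $C\rho^{-2s}\sum_{q\ge s}\rho^{-q^2}\le C\rho^{-s(s+2)}$.

For the lower bound take $y\perp\mathcal K_k$ with $y_{k+1}=1$ and $y_j=0$ for $j>k+1$. Then
$$|y_{k-q}|\asymp\rho^{-q(q+2)}\,|u_{k+1}^Tb|/|u_{k-q}^Tb|.$$
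For $0<\epsilon<1$, consider the three independent events
$$\eta\le|u_{k+1}^Tb|\le2\eta,\qquad|u_{k-s}^Tb|\le\epsilon\rho^{-s(s+2)}\eta,$$
$$|u_{k-q}^Tb|\ge\tfrac14(1-\rho^{-1})\rho^{-q}\eta\quad\text{for all }0\le q<s.$$
All the means involved are at most $\eta$ in modulus, so the probabilities are at least $1/C$, $\epsilon\rho^{-s(s+2)}/C$ and $\frac12$. On the intersection, $\sum_{j>k-s}y_j^2\le C$ and $|y_{k-s}|\ge1/(C\epsilon)$. For small $\epsilon=\epsilon(\rho)$ this gives $\sum_j(\lambda_j-\lambda_{k+1-s})y_j^2>0$. ∎

## 4. The limit law of $\gamma_k$

We return to (1.3) and first construct the limit. Let $\mathrm{Ai}$ be the Airy function, with zeros $0>a_1>a_2>\cdots$, and put $E(\xi)=\exp(-\frac23\operatorname{Re}\xi^{3/2})$. We use the standard estimates
$$|\mathrm{Ai}(\xi)|\le CE(\xi),\qquad E(\xi+s)\asymp E(\xi)e^{-s\operatorname{Re}\sqrt\xi}\qquad(\xi\in\mathbb C),\tag{4.1}$$
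the second uniformly for $s$ in a bounded subset of $\mathbb R$.

Let $\mathcal A$ be the space of entire functions $\phi$ that are real on $\mathbb R$ and for which $(1+|\xi|)^3|\phi(\xi)|/E(\xi)$ is bounded on $\mathbb C$. It contains $\phi_0(\xi)=\mathrm{Ai}(\xi)/\prod_{i=1}^3(\xi-a_i)$. For a measure $M$ on $\mathbb R$ with full support and $M([-R,R])=O(R^3)$ as $R\to\infty$, define
$$\Lambda(M)=\sup_{0\ne\phi\in\mathcal A}\frac{\int\xi\,\phi(\xi)^2\,dM(\xi)}{\int\phi(\xi)^2\,dM(\xi)}.\tag{4.2}$$
For real $\epsilon$, let $\Lambda^\epsilon(M)$ be the same supremum over the translates $\phi(\cdot-\epsilon)$, $\phi\in\mathcal A$. Thus $\Lambda^\epsilon(M)=\epsilon+\Lambda(M(\cdot+\epsilon))$.

Let $\Xi$ be the $\frac12$-stable random measure on $\mathbb R$, defined by
$$\mathbb E\exp\Big(-\int f\,d\Xi\Big)=\exp\Big(-\int\sqrt{2f}\,d\xi\Big),\qquad f\ge0.$$
It is stationary and independent on disjoint sets, and $\int f\,d\Xi$ has the law of $(\int\sqrt f\,d\xi)^2/Z^2$ with $Z$ standard normal. Almost surely it has full support and, by the Borel–Cantelli lemma along $R=2^i$, satisfies $\Xi([-R,R])=O(R^3)$. Define
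$$X_\kappa=\Lambda\big(\kappa\,d\xi+(1-\kappa)\Xi\big),\qquad0\le\kappa\le1.\tag{4.3}$$
This is measurable, since (4.2) can be restricted to a countable subset of $\mathcal A$ that is dense in the norm $\sup_{\mathbb R}(1+|\xi|)^{5/2}|\phi|$.

We need a sampling inequality. For $R\ge4$, $0\le\tau\le R^{-1/2}$ and $\phi$ analytic on $|\xi|\le R$, put
$$H(\xi)=\frac{|\phi(\xi)|}{E(\xi)}\,\frac{\exp\big(\tau\operatorname{Re}(\xi-2\sqrt{R\xi})\big)}{|1+\sqrt\xi|^4}.$$
Since $\operatorname{Re}\xi=2(\operatorname{Re}\sqrt\xi)^2-|\xi|$, we have
$$\operatorname{Re}(\xi-2\sqrt{R\xi})\le-|\xi|\qquad(|\xi|\le R).\tag{4.4}$$

**Lemma 4.1.** *There are absolute constants $h\in(0,1)$ and $C$ with the following property. Let $I_i=[-h\sqrt i,-h\sqrt{i-1})$ for $i\ge1$. If a measure $M$ satisfies $M(I_i)\ge1/(Ki^2)$ whenever $I_i\subset[-R,0]$, then*
$$\max_{|\xi|\le R}H^2\le\max\Big\{\max_{R/2\le|\xi|\le R}H^2,\ \ CK\int_{[-R,0)}|\phi|^2\,dM\Big\}.$$

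*Proof.* The function $H$ is continuous, and off the negative axis it is the modulus of an analytic function. If its maximum is not attained in the annulus, the maximum principle shows that it is attained at some $x\in(-R/2,0]$.

Let $\varrho=(1+|x|)^{-1/2}$. On the disc $|\xi-x|\le\varrho$, both $\operatorname{Re}\xi^{3/2}$ and $\operatorname{Re}\sqrt\xi$ are bounded by absolute constants, and $|1+\sqrt\xi|\asymp1/\varrho$. So the factor multiplying $|\phi|$ in $H$ varies there by a bounded ratio, and $|\phi|\le C|\phi(x)|$ on the disc. By Cauchy's estimate there is an absolute $h$ such that $|\phi|\ge\frac12|\phi(x)|$ for $|\xi-x|\le2h\varrho$.

Choose $i$ with $x\in\overline{I_i}$. Then $|I_i|\le h/\sqrt i\le2h\varrho$ and $i\le1+x^2/h^2$. Hence
$$|\phi(x)|^2\le4Ki^2\int_{I_i}|\phi|^2\,dM\le CK(1+|x|)^4\int_{[-R,0)}|\phi|^2\,dM.$$
Finally, $H(x)\le|\phi(x)|(1+|x|)^{-2}$. ∎

**Lemma 4.2.** *We have $X_1=a_1$. For fixed $\kappa<1$, $X_\kappa$ is almost surely finite, and*
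$$\ln\mathbb P(X_\kappa>t)=-\tfrac23t^{3/2}+O(\ln t)\qquad(t\to\infty).$$

*Proof.* The Airy transform $\hat\phi(s)=\int\phi(\xi)\mathrm{Ai}(\xi+s)\,d\xi$ is a unitary involution of $L^2(\mathbb R)$. It turns multiplication by $\xi$ into $\mathcal D=d^2/ds^2-s$.

Let $\phi\in\mathcal A$ and $s\le0$. With $\omega=e^{2\pi\mathrm i/3}$, write $\mathrm{Ai}(x)=-\omega\mathrm{Ai}(\omega x)-\bar\omega\mathrm{Ai}(\bar\omega x)$. By (4.1), $\mathrm{Ai}(\bar\omega(\xi+s))=O(1/E(\xi))$ in the closed upper half-plane. The other term obeys the same bound in the lower half-plane. Closing the two contours gives $\hat\phi(s)=0$.

Thus $\hat\phi$ lies in the domain of the Dirichlet realization of $\mathcal D$ on $(0,\infty)$. The top of the spectrum of this operator is $a_1$, with eigenfunction $\mathrm{Ai}(s+a_1)$. Hence $X_1\le a_1$. Conversely, let $f\in C_c^\infty(0,\infty)$ be real. Applying (4.1) to the transforms of $f$ and $\mathcal D^3f$ shows that $\hat f\in\mathcal A$. Such $f$ form a core for the quadratic form, so $X_1=a_1$.

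Now let $\kappa<1$ and $M=\kappa\,d\xi+(1-\kappa)\Xi$, and let constants depend on $\kappa$. Put $K=\sup_i1/(i^2M(I_i))$. The Laplace transform of $\Xi$ gives $\mathbb P(K>x)\le\sum_i\exp(1-\sqrt{xi}/C)$, so $\mathbb EK<\infty$. Lemma 4.1 with $\tau=0$ and $R\to\infty$ gives, for $\phi\in\mathcal A$ and $\xi\ge1$,
$$\phi(\xi)^2\le CK\xi^4E(\xi)^2\int_{(-\infty,0)}\phi^2\,dM.$$
If $X_\kappa>t\ge1$, some $\phi\in\mathcal A$ satisfies $\int_{(-\infty,0)}\phi^2\,dM<\int_{(t,\infty)}\xi\phi^2\,dM$. Then $1\le CK\int f\,dM$, where $f=\xi^5E^2\mathbf 1_{\xi>t}$. This integral is independent of $K$, so
$$\mathbb P(X_\kappa>t)\le C\int f\,d\xi+C\int\sqrt f\,d\xi\le Ct^2e^{-\frac23t^{3/2}}.$$

For the reverse bound we test with $\phi_0$. For a suitable $C$ and every $t\ge1$, we have $\int_{(-\infty,t]}(t-\xi)\phi_0^2\,dM\le Ct$ with probability at least $\frac12$. Independently, $\int_{(t,\infty)}(\xi-t)\phi_0^2\,d\Xi$ has the law of $F_t^2/Z^2$, where
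$$F_t=\int_t^\infty\sqrt{\xi-t}\,\phi_0(\xi)\,d\xi=\exp\big(-\tfrac23t^{3/2}+O(\ln t)\big).$$
Hence $\mathbb P(X_\kappa>t)\ge F_t/(C\sqrt t)$. ∎

The next theorem is deterministic. It shows that, up to polynomial bounds on the remaining coefficients, the second order term depends only on the $d_j$ with $j$ near $k/c$. Put
$$\Lambda_k=(k/\alpha)^{2/3}(\gamma_k^2/r-1),\qquad W=\ln^6k,\qquad M_k=\frac1{N_k}\sum_{|\xi_j|\le W}d_j^{-2}\delta_{\xi_j},$$
where $\delta_x$ is the unit mass at $x$ and $N_k>0$ is any normalizing constant.

**Theorem 4.3.** *Consider a sequence of problems satisfying (1.3), with $\alpha$ fixed, $k\to\infty$ and $n\ge k^{1+1/\alpha}$. Suppose that $M_k$ converges vaguely to a measure $M$ with full support and that, for a fixed $K\ge1$,*
$$L_k\le K\ln k,\qquad M_k([-R,R])\le KR^3\ \ (R\ge1),\qquad M_k(I_i)\ge\frac1{Ki^2}\ \ (I_i\subset[-W,0]).\tag{4.5}$$
*Then, for every $\epsilon>0$,*
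$$\Lambda^{-\epsilon}(M)\le\liminf\Lambda_k\le\limsup\Lambda_k\le\Lambda^\epsilon(M).$$

*Proof.* Constants may now depend on $K$ and on the fixed parameters and test functions below. By (4.5), $K^{-1}\le N_k\le k^C$. Put
$$\hat\xi_j=(k/\alpha)^{2/3}(\lambda_j/r-1).$$
This increases with $\xi_j$, is at most $k^C$ in modulus, and equals $\xi_j+o(1)$ uniformly for $|\xi_j|\le W$. By (2.1), $\Lambda_k$ is the maximum of $\sum\hat\xi_jy_j^2/\|y\|^2$ over $y\perp\mathcal K_k$.

Let $\tau=\ln^{-4}k$, so that $\tau\sqrt W\to0$ and $\tau W=\ln^2k$. Write $\Sigma(\xi)=\sin\pi(k/c-\ell\xi)$. By (2.5),
$$e^{G(z(\xi))}\asymp e^{\pi\ell|\operatorname{Im}\xi|}/E(\xi)\qquad(|\xi|\le2W).\tag{4.6}$$

*The upper bound.* Let $t<\limsup\Lambda_k$, and pass to a subsequence with $\Lambda_k>t$. Take a maximizer $y$ with $\|y\|^2=N_k$, and define
$$\phi_k(\xi)=-\frac{z'(\xi)\Sigma(\xi)}{\pi\ell}\sum_j\frac{y_jd_j}{z(\xi)-\lambda_j}.$$
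The zeros of $\Sigma$ cancel the poles. So $\phi_k$ is analytic for $|\xi|\le2W$ and real on the real axis, and $\phi_k(\xi_j)=(-1)^jy_jd_j$. In particular $\int\phi_k^2\,dM_k\le1$.

By (2.6) and (4.6), $|\phi_k|\le k^CE$ at points whose distance from all $\xi_j$ is at least $1/(4\ell)$. The function $E$ varies by a bounded ratio on each excluded disc, so the maximum principle extends this bound to all $|\xi|\le W$.

Apply Lemma 4.1 with $R=W$. By (4.4), $H\le k^Ce^{-\tau W/2}\le1$ on the annulus for large $k$. The factor $k^C$ therefore disappears:
$$|\phi_k(\xi)|\le C(1+|\xi|)^2E(\xi)\exp\big(\tau\operatorname{Re}(2\sqrt{W\xi}-\xi)\big)\qquad(|\xi|\le W).\tag{4.7}$$
By Montel's theorem, a subsequence converges locally uniformly to an entire function $\phi$ with $|\phi|\le C(1+|\xi|)^2E$.

The probability measures $\pi_k=N_k^{-1}\sum_{j=1}^ny_j^2\delta_{\hat\xi_j}$ have mean greater than $t$ and converge vaguely to $\phi^2M$. Their right tails satisfy
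$$\lim_{R\to\infty}\limsup_k\int_{(R,\infty)}\xi\,d\pi_k=0.$$
For the indices with $\xi_j\le W$, this follows from (4.7) and (4.5). For those with $\xi_j>W$, (2.6) and (4.6) give $|y_j|\le k^Ce^{-\frac23W^{3/2}}$.

Since the means exceed $t$, the integrals $\int|\xi|\,d\pi_k$ are bounded. Hence $(\pi_k)$ is tight and $\int\phi^2\,dM=1$. Fatou's lemma on the negative axis then gives $\int(\xi-t)\phi^2\,dM\ge0$.

It remains to restore decay. Let
$$\chi(\xi)=(\sinh w/w)^{10},\qquad w=\tfrac\epsilon{10}\sqrt{\xi-t}.$$
This entire function satisfies $0\le\chi\le1$ on $(-\infty,t]$ and $\chi\ge1$ on $[t,\infty)$. Hence $\int(\xi-t)(\chi\phi)^2\,dM\ge0$. Moreover $|\chi|\le C(1+|\xi|)^{-5}e^{\epsilon\operatorname{Re}\sqrt\xi}$, so (4.1) gives $|\chi\phi|\le C(1+|\xi|)^{-3}E(\xi-\epsilon)$. Thus $\chi\phi$ is a nonzero admissible function for $\Lambda^\epsilon(M)$, and $\Lambda^\epsilon(M)\ge t$.

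*The lower bound.* Let $\phi\ne0$ be admissible for $\Lambda^{-\epsilon}(M)$, so that $|\phi|\le C(1+|\xi|)^{-3}Ee^{-\epsilon\operatorname{Re}\sqrt\xi}$. Once $2\tau\sqrt W\le\epsilon$, (4.4) gives
$$|\phi(\xi)e^{\tau\xi}|\le C(1+|\xi|)^{-3}E(\xi)e^{-\tau|\xi|}\qquad(|\xi|\le W).\tag{4.8}$$
Let $\mathcal C$ be a circle with a real diameter whose endpoints lie midway between consecutive $\xi_j$ and within $1/\ell$ of $\pm\frac34W$. On $\mathcal C$ we have $|\Sigma(\xi)|\ge e^{\pi\ell|\operatorname{Im}\xi|}/C$. Put $y_j^0=(-1)^j\phi(\xi_j)e^{\tau\xi_j}/d_j$ if $\xi_j$ is inside $\mathcal C$, and $y_j^0=0$ otherwise. For $\deg p<k$, the residue theorem gives
$$\sum_jy_j^0d_jp(\lambda_j)=-\frac\ell{2\mathrm i}\oint_{\mathcal C}\frac{\phi(\xi)e^{\tau\xi}\,p(z(\xi))}{\Sigma(\xi)}\,d\xi.$$
By (2.7), (4.6) and (4.8), the modulus of the right side is at most $k^Ce^{-\tau W/2}\|(d_jp(\lambda_j))_j\|$. So $y^0$ differs from its orthogonal projection $y$ onto $\mathcal K_k^\perp$ by at most $k^Ce^{-\frac12\ln^2k}$, which is smaller than every power of $1/k$.

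Vague convergence, with the tails controlled by (4.8) and (4.5), gives
$$N_k^{-1}\|y^0\|^2\to\int\phi^2\,dM,\qquad N_k^{-1}\sum_j\hat\xi_j(y_j^0)^2\to\int\xi\phi^2\,dM.$$
The same limits hold for $y$, because $N_k^{-1}$ and $\hat\xi_j$ are polynomially bounded. Hence $\liminf\Lambda_k\ge\int\xi\phi^2\,dM/\int\phi^2\,dM$. Taking the supremum over $\phi$ completes the proof. ∎

We can now prove the main result.

**Theorem 4.4.** *Assume (1.1)–(1.3), with $\alpha$, $\beta$ and $\zeta$ fixed. Let $k\to\infty$, and let $n\ge k^{1+1/\alpha}$ and $\eta\ge0$ depend on $k$ so that $\kappa_k\to\kappa\in[0,1]$. Then*
$$Y_k=2\Big(\frac k\alpha\Big)^{2/3}\Big(\frac{\gamma_k}{c^\alpha\sigma_{k+1}}-1\Big)\ \Rightarrow\ X_\kappa.$$
*In particular:*

1. *If $\eta=0$, or $\mu^2\ge(\frac13+\varepsilon)\ln k$ for a fixed $\varepsilon>0$, then $Y_k\to a_1=-2.338\ldots$ in probability.*
2. *If $\mu^2\le\frac13\ln k$, then $Y_k\Rightarrow\Lambda(\Xi)$.*

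*Proof.* For $\eta>0$ write $|u_j^Tb|=\eta|\mu_j+g_j|$, with $\mu_j=\sigma_j^{1+\beta}/\eta$ and independent standard normal $g_j$. For $|\xi_j|\le W$, both $\mu_j/\mu$ and $\lambda_j/r$ equal $1+O(Wk^{-2/3})$. Choose $N_k$ so that
$$M_k(\{\xi_j\})=\frac{r/\lambda_j}{a(\mu_j+g_j)^2},\qquad a=\frac\ell{1+\mu^2}+\ell^2e^{-\mu^2}.$$
For $\eta=0$ choose it so that these masses are $(1+o(1))/\ell$.

*The Laplace transforms.* Let $\Psi_j(v)=1-\mathbb E\exp(-vM_k(\{\xi_j\}))$. We claim that, uniformly for $|\xi_j|\le W$ and $0<v\le k^{1/20}$,
$$\ell\,\Psi_j(v)=(1+o(1))\Big(\kappa_kv+\sqrt{2(1-\kappa_k)v}\Big)+O(k^{-1/6}).\tag{4.9}$$
This is clear for $\eta=0$. For $\eta>0$, let $q$ be the standard normal density and $u=vr/(a\lambda_j)$, so that
$$\Psi_j(v)=\int(1-e^{-u/x^2})\,q(x-\mu_j)\,dx.$$
By passing to subsequences we may treat the following cases separately.

Suppose that $\mu\le2\sqrt{\ln k}$. Then $u\le k^{-1/4}$ for large $k$. With $x_0=k^{-1/12}$ we have $\sqrt u=o(x_0)$. For $|x|\le x_0$ we have $q(x-\mu_j)=(1+o(1))q(\mu)$. Since $\int_{\mathbb R}(1-e^{-u/x^2})\,dx=2\sqrt{\pi u}$, this range contributes $(1+o(1))\sqrt{2u}\,e^{-\mu^2/2}$. The remaining range contributes
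$$(1+o(1))\,u\int_{|x|>x_0}x^{-2}q(x-\mu_j)\,dx.$$
If $\mu$ is bounded, both this term and $u/(1+\mu^2)$ are $O(u/x_0)=o(\sqrt u\,q(\mu))$. If $\mu\to\infty$, split the last integral at $|x|=1/\mu$ and $|x|=\mu/2$. The three parts are $O(q(\mu)/x_0)$, $O(\mu^2e^{-\mu^2/9})$ and $(1+o(1))\mu^{-2}$. In both cases
$$\Psi_j(v)=(1+o(1))\Big(\frac u{1+\mu^2}+\sqrt{2u}\,e^{-\mu^2/2}\Big).$$
This gives (4.9), because $\kappa_k=\ell/(a(1+\mu^2))$ and $1-\kappa_k=\ell^2e^{-\mu^2}/a$.

Suppose instead that $\mu>2\sqrt{\ln k}$. The event $|g_j|>\mu/2$ has probability $O(k^{-1/2})$, and its complement contributes $(1+o(1))u/\mu^2$ to $\Psi_j(v)$. Since $1-\kappa_k\le k^{-3}$ for large $k$, (4.9) holds again.

*Convergence of $M_k$.* By (4.9), for every bounded interval $I$,
$$\mathbb Ee^{-vM_k(I)}=\prod_{\xi_j\in I}(1-\Psi_j(v))\to\exp\Big(-|I|\big(\kappa v+\sqrt{2(1-\kappa)v}\big)\Big).$$
Masses of disjoint intervals are independent. Hence $M_k\Rightarrow M=\kappa\,d\xi+(1-\kappa)\Xi$ in the vague topology.

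*Verification of (4.5).* Let $K_k$ be the least $K\ge1$ for which (4.5) holds. We show that $(K_k)$ is tight. The first condition is covered by (3.4). For the second, fix $K$, let $R\in[1,2W]$ be a power of two, and take $v=1/(KR^3)$. Then
$$\mathbb P\big(M_k([-R,R])>KR^3\big)\le2\sum_{|\xi_j|\le\min(R,W)}\Psi_j(v)\le C(KR)^{-1/2}+CRk^{-1/6}.$$
The sum over these $R$ is at most $CK^{-1/2}+o(1)$, and passing to all $R\ge1$ costs a factor $8$ in $K$.

For the third condition, note that each $I_i\subset[-W,0]$ contains at least $\ell/(C\sqrt i)$ of the $\xi_j$. Taking $v=Ki^2$ gives, for large $k$,
$$\mathbb P\big(M_k(I_i)<1/v\big)\le\exp\Big(1-\sum_{\xi_j\in I_i}\Psi_j(v)\Big)\le\exp\big(1-\sqrt{Ki}/C\big).$$
The sum over $i$ tends to zero as $K\to\infty$. So $(K_k)$ is tight.

*Conclusion.* Every subsequence has a further subsequence along which $(M_k,K_k,\Lambda_k)$ converges in distribution, with $\Lambda_k$ viewed in $[-\infty,\infty]$. By Skorokhod's representation theorem and the transfer theorem [13], the right-hand sides can be realized on one probability space so that this convergence is almost sure. Theorem 4.3 then gives $\Lambda^{-\epsilon}(M)\le\lim\Lambda_k\le\Lambda^\epsilon(M)$ almost surely.

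Since $M$ is stationary, $\Lambda^{\pm\epsilon}(M)$ has the law of $X_\kappa\pm\epsilon$. Letting $\epsilon\to0$ shows that $\Lambda_k\Rightarrow X_\kappa$. Finally, $Y_k-\Lambda_k\to0$ in probability, because $\sqrt r=c^\alpha\sigma_{k+1}(1+O(1/k))$. In the two special cases $\kappa_k\to1$ and $\kappa_k\to0$, respectively, and Lemma 4.2 identifies $X_1$. ∎

**Remark 4.1.** Since $\kappa_k\in[0,1]$, Theorem 4.4 identifies every subsequential limit of $Y_k$ for every sequence of noise levels. It also shows that the exponent $\frac23$ in Theorem 3.1 cannot be increased in either bound. For $\alpha=1$ and $\eta=0$ it reads
$$\gamma_k/\sigma_{k+1}=\tfrac\pi2\big(1-1.169\ldots\,k^{-2/3}+o(k^{-2/3})\big).$$

**Remark 4.2.** In terms of the transition point, $\mu\approx(ck_0/k)^{\alpha(1+\beta)}$. In the range of Theorem 4.4, the second order term thus becomes random at
$$k\approx ck_0\big(\tfrac13\ln k_0\big)^{-1/(2\alpha(1+\beta))},$$
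which is $o(k_0)$. Dropping the noise from the first $k_0$ coefficients therefore preserves the leading constant, but gives the wrong second order term from that step up to $k_0$.

## 5. The approximation properties of the Ritz values $\theta_i^{(k)}$

The link between $\gamma_{k+1}$ and natural order is exact. It follows from classical interlacing for tridiagonal matrices (cf. [8]), and we include the short proof.

**Lemma 5.1.** *Let the singular values of $A$ be simple and all $d_j\ne0$. For $1\le i\le k\le n-2$, we have $\theta_i^{(k)}>\sigma_{i+1}$ if and only if $\gamma_{k+1}<\sigma_{i+1}$. Hence the Ritz values in natural order are the first $\nu_k$ ones, and*
$$\nu_k=\#\{j\ge2:\sigma_j>\gamma_{k+1}\}.$$

*Proof.* Delete row and column $k+1$ from the unreduced tridiagonal matrix $T=Q_n^TA^TAQ_n$. This leaves a block $T'$ with eigenvalues $(\theta_j^{(k)})^2$ and a block $T''$ with largest eigenvalue $\gamma_{k+1}^2$. The ordered eigenvalues $t_j$ of $T'\oplus T''$ satisfy $\lambda_{j+1}\le t_j\le\lambda_j$.

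By the three-term recurrence, entry $k+1$ of the eigenvector of $T$ for $\lambda_{i+1}$ is a nonzero multiple of each of $\det(\lambda_{i+1}I-T')$ and $\det(\lambda_{i+1}I-T'')$. So $\lambda_{i+1}$ is an eigenvalue of both blocks or of neither. In the first case $t_i=t_{i+1}=\lambda_{i+1}$, and both statements are false. In the second case exactly $i$ of the $t_j$ exceed $\lambda_{i+1}$, and each statement says that all of them belong to $T'$. The formula for $\nu_k$ follows since $\gamma_{k+1}\ge\sigma_{k+2}$. ∎

**Theorem 5.2.** *Assume (1.1)–(1.3).*

1. *For $2\le k\le n-1$ and $i\le k/c$,*
$$0\le1-\Big(\frac{\theta_i^{(k)}}{\sigma_i}\Big)^2\le k^C\exp\Big(2L_k-4\int_{ci}^k\operatorname{arccosh}\big((t/ci)^\alpha\big)\,dt\Big).$$
2. *For $0<\delta<1$, with probability at least $1-\delta$, all $k\ge2$ with $(k+1)^{1+1/\alpha}\le n$ satisfy*
$$|\nu_k-k/c|\le Ck^{1/3}\ln^{2/3}(k/\delta).$$
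3. *Under the hypotheses of Theorem 4.4 with $n\ge(k+1)^{1+1/\alpha}$,*
$$(k/c-\nu_k)/\ell\ \Rightarrow\ X_\kappa.$$

*Proof.* For $q\le i$ let $p_q(x)=\Pi(x)/((x-\lambda_q)\Pi'(\lambda_q)d_q)$. The vector $(d_jp_q(\lambda_j))_j\in\mathcal K_k$ equals the $q$th coordinate vector plus a vector $f_q$ supported outside $S$. By Lemma 2.2, $\|f_q\|\le k^Ce^{L_k-G(\lambda_i)}$. On the span of these $i$ vectors, the Rayleigh quotient of $A^TA$ is at least $\lambda_i/(1+\sum_q\|f_q\|^2)$. The min-max principle and (2.3) give part 1.

By Lemma 5.1, $\nu_k=(\sigma_1/\gamma_{k+1})^{1/\alpha}+O(1)$. Part 2 follows from Theorem 3.1 when $\ln(k/\delta)\le k$, and from $0\le\nu_k\le k$ otherwise.

For part 3, note that replacing $k$ by $k+1$ in (1.6), with the same $\eta$, does not change the limit $\kappa$. So $Y_{k+1}\Rightarrow X_\kappa$ by Theorem 4.4. Moreover
$$\nu_k=\frac kc\Big(1+\frac12\Big(\frac\alpha{k+1}\Big)^{2/3}Y_{k+1}\Big)^{-1/\alpha}+O(1).$$
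Expanding the power shows that $(k/c-\nu_k)/\ell-Y_{k+1}\to0$ in probability. ∎

**Remark 5.1.** For $\alpha\le1$, the sufficient condition for natural order in [11, Theorem 4.1] never holds. Theorem 5.2 shows that in its range a proportion $1/c>\frac12$ of the Ritz values is nevertheless in natural order. Without noise,
$$\nu_k=k/c+(|a_1|+o(1))\,\ell.$$

**Remark 5.2.** For $\sigma_j=\zeta\rho^{-j}$, $1\le i\le k\le n-2$ and $s=k+1-i$, Lemma 5.1 and Theorem 3.2 show that $\theta_i^{(k)}$ is out of natural order with probability at most $C\rho^{-s(s+2)}$. This is sharp up to a constant when $\sigma_i^{1+\beta}\le\eta$.

## 6. Conclusions

For the models (1.2)–(1.3) with Gaussian white noise, we have replaced the growing factor in (1.4) by $c^\alpha$ plus a controlled error. For $k\to\infty$ with $n\ge k^{1+1/\alpha}$ we have determined the term of order $k^{-2/3}$ in distribution, at every noise level. It is given by the first Airy zero when the signal is strong, and it becomes random when the squared signal-to-noise ratio falls to about $\frac13\ln k$. The same law governs the number of Ritz values in natural order. For geometric decay we have found the tail of $\gamma_k/\sigma_{k+1}$ up to a constant where the noise dominates.

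The constants $C$ are not explicit, so the results give no numerical improvement of (1.4) at a given small $k$. We have not determined the limit laws for $k$ beyond $n^{\alpha/(1+\alpha)}$, or a rate of convergence in Theorem 4.4.

## References

[1] J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, and P. D. Miller, *Discrete Orthogonal Polynomials: Asymptotics and Applications*, Princeton University Press, 2007.

[2] B. Beckermann, S. Güttel, and R. Vandebril, *On the convergence of rational Ritz values*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1740–1774.

[3] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[4] C. de Boor and E. B. Saff, *Finite sequences of orthogonal polynomials connected by a Jacobi matrix*, Linear Algebra Appl., 75 (1986), pp. 43–55.

[5] J. Garza-Vargas and A. Kulkarni, *The Lanczos algorithm under few iterations: concentration and location of the output*, arXiv:1904.06012.

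[6] M. Hanke, *Superlinear convergence rates for the Lanczos method applied to elliptic operators*, Numer. Math., 77 (1997), pp. 487–499.

[7] P. C. Hansen, *Rank-Deficient and Discrete Ill-Posed Problems*, SIAM, Philadelphia, 1998.

[8] R. O. Hill and B. N. Parlett, *Refined interlacing properties*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 239–247.

[9] Y. Huang and Z. Jia, *Some results on the regularization of LSQR for large-scale discrete ill-posed problems*, Science China Math., 60 (2017), pp. 701–718.

[10] Z. Jia, *Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems*, arXiv:1805.10132.

[11] Z. Jia, *The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems*, arXiv:1811.03454.

[12] Z. Jia, *The Krylov subspaces, low rank approximations and Ritz values of LSQR for linear discrete ill-posed problems: the multiple singular value case*, arXiv:2003.09259.

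[13] O. Kallenberg, *Foundations of Modern Probability*, second ed., Springer, New York, 2002.

[14] A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 306–321.

[15] A. B. J. Kuijlaars and W. Van Assche, *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients*, J. Approx. Theory, 99 (1999), pp. 167–197.

[16] E. Levin and D. S. Lubinsky, *Universality limits at the soft edge of the spectrum via classical complex analysis*, Int. Math. Res. Not., (2011), pp. 3006–3070.

[17] C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[18] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996), pp. 1213–1228.
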